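# The Price of Variable-Placement Conditions for Avoiding the Occur-Check

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual mode-based syntactic conditions for omitting the occur-check depend only on how variables are placed in argument positions. A program that fails them may be rewritten. We show that, for every sound condition of this kind, rewriting can cost a logarithmic factor in the length of successful derivations. We present a program which, for certain queries of size O(n), is occur-check free under any selection rule and computes a term in O(n) resolution steps. Any program that computes the same terms, and is accepted with these queries by a placement condition, needs Ω(n log n) steps in the worst case. The terms contain shared subterms; written as trees they have size $n^{O(\log\log n)}$. For terms of size $O(n^{1+\delta})$, with any fixed δ > 0, we obtain the bound Ω(n log n / log log n). Conversely, each definite program can be simulated by a nondeterministic tidy program with a logarithmic overhead in derivation length.

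## 1 Introduction

Several syntactic conditions guarantee that a logic program may be run without the occur-check. The classical ones employ well-moded and nicely moded programs [AP94, CP94]. Drabent [Dra21, Dra22] added conditions based on tidy, well-3-moded and weakly tidy programs. He also pointed out their common limitation [Dra21, Section 4]: they see which variables occur in an argument, but not the structure of the argument. Hence they reject some correct programs.

This would matter less if each rejected program could be replaced by an accepted one that is equally fast. Here we show that it cannot, however far the conditions are generalized. We consider all conditions that depend only on the placement of variables and guarantee correct unification under at least one non-floundering selection rule. The programs with queries that such a condition can accept are called *robust*.

We present an occur-check free program which computes a term from ground input in O(n) steps. Any robust program computing the same terms needs Ω(n log n) steps. It may use arbitrary auxiliary predicates and data structures, and it is charged neither for search nor for unification. The bound is unconditional. It is also tight, as tidy programs simulate all definite programs with a logarithmic overhead in derivation length. Moreover, our program satisfies Drabent's non-syntactic condition of weakly linear heads and a selection rule compatible with moding. So no placement condition can replace that one without a loss of efficiency.

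The computed terms, written as trees, are larger than the number of steps. A nearly logarithmic gap remains when their size is limited to $O(n^{1+\delta})$.

Deciding whether a given unification is subject to occur-check is NP-hard [AEW94]. We know of no earlier lower bound on the cost of making a program satisfy the conditions above. The closest work is Pippenger's logarithmic separation of pure and impure Lisp, for on-line computations on atomic symbols [Pip97]. From it we take the idea of applying one complicated rearrangement many times, and of proving the bound by counting. Our program rearranges streams instead of single values, like the lazy solution of Pippenger's problem in [BJM97]. In our setting there is a single query over a finite alphabet, and the competing program may guess and may employ logical variables. So the order of computation, which an on-line problem prescribes, has to be derived from robustness and from the shape of the answer.

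### Preliminaries

We follow the terminology of [Apt97, Dra21]. Programs are finite sets of definite clauses. The alphabet is not restricted to the symbols of a given program. A selection rule selects an atom in every nonempty query. An expression is *linear* if no variable occurs in it twice, and its *size* is the number of symbol occurrences in it. Logarithms are binary.

An equation set is *NSTO* if no run of the Martelli–Montanari algorithm (MMA) on it halts due to the occur-check. It is *WNSTO* if some run does not halt in this way. A unification is *available* in an SLD-tree if it is that of a selected atom and a standardized apart clause head with the same predicate symbol. A program with a query is (*weakly*) *occur-check free*, under a given selection rule, if all the available unifications are NSTO (respectively WNSTO). Each unifiable equation set is NSTO. So is $A\doteq H$ when $A,H$ are variable disjoint and $H$ is linear [Apt97, Lemma 7.5].

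An *i-solution* of an equation set is a solution in possibly infinite terms. The transformations of MMA preserve the set of i-solutions [Dra21, Lemma 10]. We call $P$ with $Q$ **safe** if, under some selection rule, each available unification that has an i-solution also has a unifier. Weak occur-check freeness implies safety, since a run not stopped by the occur-check ends with a unifier or with a clash of symbols.

A *moding* declares each argument position input (+) or output (−). For a query $A_1,\dots,A_n$, put $A_i\to A_j$ if some variable occurs in an output position of $A_i$ and in an input position of $A_j$. The query is *tidy* if $\to$ is acyclic and the sequence of its output arguments is linear. A clause is tidy if its body is tidy, and the sequence of input arguments of its head is linear and shares no variable with the output arguments of the body. A tidy program with a tidy query is occur-check free under any selection rule [Dra21, Corollary 6].

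A *skeleton* for $P$ and an atomic query $Q$ (cf. [DM93]) is a finite tree. Its root is $Q$, and its other nodes are standardized apart clauses of $P$. Attached to $Q$, and to each body atom, is one child whose head has the same predicate symbol. An edge joining $q(s_1,\dots,s_j)$ with a head $q(t_1,\dots,t_j)$ carries the equations $s_1\doteq t_1,\dots,s_j\doteq t_j$. We keep repeated equations, so each argument in the skeleton is a side of exactly one equation.

Resolving an initial part of a skeleton, in any order, succeeds iff the equations of this part are unifiable, and it then computes their mgu (up to renaming). Thus successful derivations of length $N$ correspond to skeletons with $N$ clauses and unifiable equations.

## 2 Placement of variables

### 2.1 Robust programs

**Definition 1.** The *profile* of a variable of a clause (or query) gives the number of its occurrences in each argument of each atom. The **placement** of the clause (query) consists of the sequence of its predicate symbols and the set of profiles of its variables.

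Pairs $(P,Q)$ and $(P',Q')$ are *similar* if $Q,Q'$ have the same placement and $P,P'$ have the same set of placements of clauses. $P$ with $Q$ is **robust** if each similar pair is safe.

Profiles are the ω-sharing groups of Amato and Scozzari [AS10], applied to argument positions. By a *placement condition* we mean a property of pairs $(P,Q)$ that is invariant under similarity and implies safety. Each pair satisfying a placement condition is robust.

**Example 2.** For a fixed moding, linearity of a group of arguments, the relation $\to$, and the presence of a defining occurrence of a variable can all be read from the set of profiles. So the following are placement conditions (in each case together with the corresponding requirement on the query):

- well-moded with output linear heads, and nicely moded with input linear heads [Apt97, Corollaries 7.18, 7.25];
- tidy [Dra21, Corollary 6];
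- well-3-moded with weakly linear heads [Dra21, Lemma 20];
- weakly tidy and well-3-moded [Dra21, Appendix B].

On the other hand, the program $\{\,q\gets eq(X,Y),eq(X,Y).\ \ eq(T,T).\,\}$ with query $q$ is occur-check free but not robust. To see this, replace the last $Y$ by $f(Y)$.

### 2.2 A necessary condition

We show that in a robust program the data flow of each successful derivation can be ordered.

**Definition 3.** A **schedule** of a family $E$ of equations consists of an ordering $e_1,\dots,e_\ell$ of $E$, an orientation $e_h=(l_h\doteq r_h)$ of each equation, and a number $\gamma\in\{0,\dots,\ell\}$, such that for $G=\mathit{Var}(e_1,\dots,e_\gamma)$:

1. if $h\le\gamma$ then each variable of $r_h$ occurs in $e_1,\dots,e_{h-1}$;
2. if $h>\gamma$ then each variable of $l_h$ that is not in $G$ occurs exactly once in $e_1,\dots,e_h$.

A variable is a **source** if, for some $h$, it occurs in $r_h$ but not in $e_1,\dots,e_{h-1}$.

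The first part of a schedule propagates groundness. The second part corresponds to the sufficient condition for NSTO of [DFT91]. Note that a variable outside $G$ occurs at most once in $l_1,\dots,l_\ell$. A source is not in $G$ and occurs in no $l_h$.

**Lemma 4.** If $P$ with an atomic query $Q$ is robust, then the equations of each skeleton for $P$ and $Q$ have a schedule.

PROOF. We first fill the sequence from its beginning. While some unused equation has a side all of whose variables occur in the equations already chosen, we append it, with this side on the right. This defines $\gamma$ and $G$. Both sides of each remaining equation contain a variable outside $G$.

Then we fill the sequence from its end. Let $F$ be the current family of unused equations. While some equation of $F$ has a side in which each variable outside $G$ occurs only once in $F$, we put it in the last free place, with this side on the left. If $F$ becomes empty, we have a schedule.

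Assume that the process stops with $F\ne\emptyset$. Call an occurrence in $F$ *repeated* if its variable is not in $G$ and occurs in $F$ at least twice. Each side of each equation of $F$ contains a repeated occurrence. For each repeated occurrence $o$, choose another occurrence $o'$ in $F$ of the same variable, and a repeated occurrence $\mathit{next}(o)$ on the side opposite to $o'$. The function $\mathit{next}$ has a cycle $o_1,\dots,o_z$. (It is an alternating path, as in [Søn86].) Let $X_i$ be the variable at $o_i$, with indices taken modulo $z$.

We construct a similar pair that is not safe. Each variable $X\notin G$ is replaced by new variables $X^0,X^1,\dots,X^z,\bar X^1,\dots,\bar X^z$. Each occurrence of $X$ supplies one occurrence of each of them, to be used in the same argument. Let $g$ be a binary symbol. The two sides of each equation are replaced by two lists of equal length, whose elements face each other as follows.

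1. For each $i$ such that $o_i'$ lies in this equation, the variable $X_i^i$ supplied by $o_i'$ faces the term $g(X_{i+1}^{i+1},\bar X_{i+1}^{i+1})$ supplied by $o_{i+1}$. As $o_i\ne o_i'$, no supplied occurrence is used twice.
2. If the equation is not among $e_1,\dots,e_\gamma$, then on each side all the remaining supplied occurrences are combined into one term, using only $g$. The two terms face each other. Both exist, as the variables $X^0$ are not used in item 1.
3. Each occurrence of a variable from $G$ stays on its side and faces the constant $0$.

Each new variable has the profile of the variable it replaces, so no placement changes. Let $Q'$ be the modified root, and let $P'$ be $P$ together with the modified clauses. Then $(P',Q')$ is similar to $(P,Q)$.

The modified equations have an i-solution $\eta$. It maps the variables of $G$ to $0$ and all other variables to the infinite term $\omega=g(\omega,\omega)$. They have no unifier, since by item 1 the value of $X_i^i$ would be larger than that of $X_{i+1}^{i+1}$ for every $i$.

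Take any selection rule, and resolve each selected atom as the modified skeleton prescribes. Some step must fail. It attempts to unify $A\sigma$ with $H$, where $A,H$ are joined by an edge and $\sigma$ is an mgu of the equations resolved so far. Up to renaming, $\sigma$ is the solved form produced from them by MMA. As MMA preserves i-solutions, $A\sigma\eta=A\eta=H\eta$. So an available unification has an i-solution but no unifier. Hence $P'$ with $Q'$ is not safe, a contradiction. □

Informally, the value of a source is guessed. Part (b) of the next lemma says that a guessed subterm has to be paid for at each of its occurrences, unless it was built in the first part of the schedule. (For a proof see Appendix A.)

**Lemma 5.** Let $\theta$ be an mgu of $E$, and $t$ a non-variable term. Let $\#t$ be the number of occurrences in $E$ of non-variable subterms $v$ with $v\theta=t$.

(a) If $t$ occurs in $E\theta$, then $\#t\geq1$.

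(b) Assume a schedule of $E$, and that $t$ occurs in no $X\theta$ with $X\in G$. Then the terms $X\theta$, where $X$ ranges over the sources, contain altogether at most $\#t$ occurrences of $t$.

## 3 Example – a fast occur-check free program

In this section and in Section 4.1,
$$m=2^d,\qquad n=md^2,\qquad 16\le k\le d,$$
and $\varphi$ is an $m\times d$ matrix with entries from $[m]=\{1,\dots,m\}$. Let $f$ be a unary symbol. For $j\in[m]$, let $t_{0,j}$ be the list of the $d$ binary digits of $j-1$, and define
$$t_{i+1,j}=[\,f^d(t_{i,\varphi(j,1)}),\dots,f^d(t_{i,\varphi(j,d)})\,],\qquad T_i=[t_{i,1},\dots,t_{i,m}].$$
The terms $t_{i,1},\dots,t_{i,m}$ have a common size $z_i$, where $z_0=2d+1$ and $z_{i+1}=d(z_i+d+1)+1$. So the size of $T_k$ is $O(md^{k+1})$.

The task is to compute $T_k$. The program ITERATE below represents each sequence $f^d(t_{0,j}),f^d(t_{1,j}),\dots$ by an open list. The list has one writer `w(X)` and any number of readers `r(X)`. These are arranged according to $\varphi$ only once.

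```
p(W,K,Ts,R) :- wire(W,[],[],[],K,Ts,R).

wire([new|W],A,B,C,K,Ts,R)         :- wire(W,[w(_)|A],B,C,K,Ts,R).
wire([copy|W],[w(X)|A],B,C,K,Ts,R) :- wire(W,[w(X),r(X)|A],B,C,K,Ts,R).
wire([move|W],[E|A],B,C,K,Ts,R)    :- wire(W,A,[E|B],C,K,Ts,R).
wire([turn|W],A,B,C,K,Ts,R)        :- wire(W,B,C,A,K,Ts,R).
wire([],L,[],[],K,Ts,R)            :- loop(K,L,Ts,R).

loop(0,_,Ts,R)    :- eq(Ts,R).
loop(s(K),L,Ts,R) :- put(L,[],Ts,K,R).

put([r(Y)|L],M,[T|Ts],K,R)     :- put(L,[r(Y)|M],[f(T)|Ts],K,R).
put([w([Z|X])|L],M,[T|Ts],K,R) :- eq(T,Z), put(L,[w(X)|M],Ts,K,R).
put([],M,[],K,R)               :- get(M,[],[],K,R).

get([w(X)|M],L,Ts,K,R)         :- get(M,[w(X)|L],[[]|Ts],K,R).
get([r([Z|Y])|M],L,[T|Ts],K,R) :- get(M,[r(Y)|L],[[Z|T]|Ts],K,R).
get([],L,Ts,K,R)               :- loop(K,L,Ts,R).

eq(T,T).
```

**Proposition 6.** Let $Q=p(s_1,s_2,s_3,R)$, where $s_1,s_2,s_3$ are ground and $R$ is a variable. Under any selection rule, ITERATE with $Q$ is occur-check free and its SLD-tree has a single branch. Under the Prolog selection rule, the first argument of each selected $eq$-atom is ground.

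PROOF. Each query contains at most one atom that is not an $eq$-atom. Consider first the derivation $D$ which selects only such atoms, for as long as possible.

Call a list of terms of the forms $w(X)$ and $r(X)$ a *wiring* if each of its variables occurs in exactly one $w$-term. At each call of *loop* in $D$, the second argument is a wiring whose variables occur nowhere else in the query. Indeed, *wire* establishes this. Then *put* binds each variable $X$ of the wiring to $[Z_X|X']$, with new variables $Z_X,X'$. It also emits an atom $eq(u,Z_X)$, where the variables of $u$ come from the current *Ts*. Finally *get* rebuilds the wiring with $X'$ in place of $X$, and builds a new *Ts* out of the variables $Z_X$.

It follows that at each step of $D$ the first argument of the selected atom admits at most one clause. It also follows that the emitted atoms are $eq(u_1,Z_1),eq(u_2,Z_2),\dots$, where the $Z_i$ are distinct variables (the last one may be $R$) and $\mathit{Var}(u_i)\subseteq\{Z_1,\dots,Z_{i-1}\}$. So the equations of $D$, together with those for resolving all the emitted atoms, are unifiable.

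Under an arbitrary selection rule, each selected atom other than an $eq$-atom is, by induction, an instance of the corresponding atom of $D$. So only the clause used in $D$ can apply to it. The accumulated equations thus belong to the unifiable set above, and each selected $eq$-atom unifies with $eq(T,T)$. All the other heads are linear. Hence every available unification is NSTO.

The Prolog selection rule resolves the $eq$-atoms in the order of emission, so each $u_i$ is ground when its atom is selected. □

Assign the mode $eq(+,-)$, and make all other positions output. Then each variable repeated in a head occurs in an input position of this head, and under the Prolog selection rule the input positions of selected atoms are ground. These are the assumptions of [Dra21, Corollary 18]: weakly linear heads and a selection rule compatible with moding.

**Proposition 7.** For each $\varphi$ there is a list $W_\varphi$ of instructions such that the query $Q_{\varphi,k}=p(W_\varphi,s^k(0),T_0,R)$ has size $O(n)$, and ITERATE binds $R$ to $T_k$ in $O(n)$ resolution steps.

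PROOF. We need the wiring that is the concatenation, for $j=1,\dots,m$, of the lists
$$[\,r(X_{\varphi(j,1)}),\dots,r(X_{\varphi(j,d)}),\,w(X_j)\,].$$
Predicate *wire* operates on three stacks. Instructions `new` and `copy` create the $m(d+1)$ required elements. A bounded number of instructions `move` and `turn` transfers the top element of any stack to any other stack. So binary radix sort arranges the elements with $O(md\log(md))=O(n)$ instructions.

With this wiring and $\mathit{Ts}=T_i$, predicate *put* writes $f^d(t_{i,j})$ to the $j$-th open list, and *get* builds $T_{i+1}$. This takes $O(md)$ steps and is done $k\le d$ times. □

## 4 The cost of robustness

### 4.1 Lower bound

The bound does not depend on how the input is encoded. Call a query *admissible* if it is an atom whose last argument is a variable $R$ and whose other arguments are ground and do not contain $f$. The queries $Q_{\varphi,k}$ are admissible.

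**Theorem 8.** For each program $P$ there exist $\varepsilon>0$ and $d_0$ such that, whenever $d\ge d_0$ and $16\le k\le d$, at least half of the matrices $\varphi$ have the following property. If $Q$ is admissible and $P$ with $Q$ is robust, then each successful derivation for $P$ with $Q$ that binds $R$ to $T_k$ has length greater than $\varepsilon kn$.

**Corollary 9.** Assume that, for each query $Q_{\varphi,k}$, a program $P$ is robust and has the same answers as ITERATE. Then in the worst case its shortest successful derivations for these queries have length $\Omega(n\log n)$. The answers have size $n^{O(\log\log n)}$. For each fixed $\delta>0$, the bound $\Omega(n\log n/\log\log n)$ holds already for queries with answers of size $O(n^{1+\delta})$.

PROOF. The only answer for $Q_{\varphi,k}$ binds $R$ to $T_k$, and $d=\Theta(\log n)$. Apply Theorem 8 with $k=d$ for the first bound, and with $k=\lfloor\delta d/\log d\rfloor$ for the second. In the latter case $d^k\le m^\delta$. □

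To prove the theorem, we find in the schedule $\Omega(k)$ intervals with bounded overlap, each of which has to describe a constant fraction of $\varphi$.

For $B\subseteq[m]$, let $B^+$ be the set of those $j$ for which at least $d/16$ entries of the $j$-th row of $\varphi$ belong to $B$. Call $\varphi$ **mixing** if its rows are distinct and $|B|\ge m/8$ implies $|B^+|>7m/8$.

**Lemma 10.** The fraction of mixing matrices tends to 1 as $d\to\infty$.

PROOF. Choose $\varphi$ uniformly at random. Some two rows coincide with probability at most $m^{2-d}$. Let $|B|\ge m/8$. By the Chernoff bound, a given row has fewer than $d/16$ entries in $B$ with probability at most $e^{-d/64}$. So the probability that this happens for some $B$ and some $m/8$ rows is at most $4^me^{-md/512}$. □

Let $c$ bound the sizes of the clauses of $P$, and let $\varepsilon\le1/c$. Call $\varphi$ *easy* if it is mixing and violates the property stated in the theorem.

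For each easy $\varphi$, fix a violating query and derivation, of length $N\le\varepsilon kn$. Let $E$ be the equations of its skeleton and $\theta$ their mgu. Fix a schedule $e_1,\dots,e_\ell$ of $E$, which exists by Lemma 4. We have $\ell\le cN\le md^3$. As the rows of $\varphi$ are distinct, the terms $t_{i,1},\dots,t_{i,m}$ are distinct for each $i$.

For $1\le i\le k$ and $0\le h\le\ell$, let
$$A_i(h)=\{\,j\in[m]\mid t_{i,j}\text{ occurs in } e_1\theta,\dots,e_h\theta\,\}.$$
If $j\in A_{i+1}(h)$, then all the entries of the $j$-th row are in $A_i(h)$. So $A_{i+1}(h)$ is disjoint from $([m]\setminus A_i(h))^+$. As $\varphi$ is mixing,
$$|A_{i+1}(h)|\ge m/8\quad\text{implies}\quad|A_i(h)|>7m/8. \tag{1}$$
Let $\tau(i)$ be the least $h$ with $|A_i(h)|\ge m/8$. Since $R\theta=T_k$, we have $A_k(\ell)=[m]$. Hence by (1) all $\tau(i)$ exist, and $1\le\tau(1)\le\dots\le\tau(k)$.

For $1\le i\le k-2$, the **window** $E_i$ consists of the equations $e_h$ with $\tau(i)\le h\le\tau(i+2)$. Let $S_i$ be the set of those $j$ for which $t_{i,j}$ occurs in $X\theta$ for some source $X$ from $e_1,\dots,e_{\tau(i+2)}$. The window is *good* if $|S_i|\le m/2$.

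**Lemma 11.** If $d$ is sufficiently large, then some good window contains at most $4c\varepsilon n+2$ equations.

PROOF. Let $\rho$ be the number of indices $i$ with $\tau(i)\le\gamma$. If $i+2\le\rho$ then $S_i=\emptyset$, so $E_i$ is good.

Let $i\ge\rho+5$. Then $\tau(i-4)>\gamma$, so the set $B_0=[m]\setminus A_{i-4}(\gamma)$ has more than $7m/8$ elements. The same holds for $B_1,\dots,B_4$, where $B_{a+1}=B_a^+$. Let $U=\{t_{i-4,j}\mid j\in B_0\}$. By induction on $a$, for $j\in B_a$ the term $t_{i-4+a,j}$ contains at least $(d/16)^a$ occurrences of terms from $U$.

Assume that $|S_i|>m/2$. Then $|S_i\cap B_4|>3m/8$. Occurrences of distinct terms $t_{i,j}$ are disjoint, as these terms have equal size. So the values of the sources contain at least $(3m/8)(d/16)^4$ occurrences of terms from $U$.

No term from $U$ occurs in $X\theta$ for $X\in G$. Each of these terms contains $f$, so it is not the value of a non-variable subterm of $Q$. By Lemma 5(b), the number of the occurrences is at most $\sum_{t\in U}\#t\le cN\le md^3$. For large $d$ this is a contradiction.

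Thus at most six windows are not good, and at least $k-8\ge k/2$ are good. The sizes of all the windows sum to at most $2\ell+k$. So some good window has size at most $4\ell/k+2\le4c\varepsilon n+2$. □

PROOF (of Theorem 8). We assign a short code to each easy matrix, and show that few matrices share a code.

*Labelling a window.* Let $E_i$ be a window given by Lemma 11, and put $w=4c\varepsilon n+2$. Define
$$B=[m]\setminus\big(A_i(\tau(i)-1)\cup S_i\big),\qquad J=B^+\cap A_{i+1}(\tau(i+2)).$$
As the window is good, $|B|\ge m/8$. By mixing and (1), $|J|>3m/4$.

Let $j\in J$. The term $t_{i+1,j}$ contains some $t_{i,j'}$ with $j'\in B$. So it occurs neither in $e_1\theta,\dots,e_{\tau(i)-1}\theta$, nor in the value of a source from $E_i$. Hence the first equation $e_h$ such that $t_{i+1,j}$ occurs in $e_h\theta$ belongs to $E_i$. Each variable of $r_h$ is a source or occurs in an earlier equation, so its value does not contain $t_{i+1,j}$. Thus $t_{i+1,j}=v_j\theta$ for some non-variable subterm $v_j$ of $r_h$. We give one such occurrence the *row label* $j$.

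The sets $\{f^a(t_{i,j})\mid j\in B\}$, for $a=1,\dots,d$, are pairwise disjoint, and $E_i$ contains at most $2cw$ occurrences of $f$. So we can fix $a$ such that at most $2cw/d$ occurrences of non-variable subterms $v$ in $E_i$ satisfy $v\theta=f^a(t_{i,j})$ for some $j\in B$. Each such occurrence gets the *entry label* $j$.

The **code** of $\varphi$ is the labelled family $E_i$, up to renaming of variables, with the ground arguments of $Q$ replaced by a placeholder. (These arguments carry no labels, as they do not contain $f$.) The schedule is not a part of the code.

*The number of codes.* The equations of $E_i$ lie on at most $w$ edges of the skeleton. These edges form a forest with at most $2w$ nodes, whose shape is described by $O(w)$ bits. A bounded number of bits per node then specifies:

- its clause (or the predicate symbol of the query);
- the atom of its parent to which it is attached;
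- the equations of that edge that belong to $E_i$;
- its subterm occurrences that carry labels of each kind.

Distinct nodes are variable disjoint, so this determines the equations up to renaming. The values of the labels take $d$ bits each, at most $2cw+md$ bits in total. Hence there are at most $2^{c'(\varepsilon n+md)}$ codes, where $c'$ depends only on $P$.

*Matrices with the same code.* For a subterm $v$ of $E_i$, let
$$\mathit{Pos}(v)=\{\,(\pi,j)\mid j\in B\text{ and the subterm of }v\theta\text{ at position }\pi\text{ is }f^a(t_{i,j})\,\}.$$
Let $\varphi'$ be an easy matrix with the same code. Identify the two windows, and define $\mathit{Pos}'$ in the same way from the derivation and the parameters chosen for $\varphi'$. Both functions have the following properties.

- They are empty on placeholders.
- They agree on the two sides of each equation.
- For any other non-variable term $v=g(v_1,\dots,v_q)$, the value consists of the pairs $(b\pi,j)$ such that $(\pi,j)$ is in the value for $v_b$, together with (root, $j$) if $v$ has entry label $j$.

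We show that $\mathit{Pos}(r_h)\subseteq\mathit{Pos}'(r_h)$ for each $e_h$ in $E_i$, by induction along the schedule for $\varphi$. By the first and third properties, it suffices to show $\mathit{Pos}(X)\subseteq\mathit{Pos}'(X)$ for each variable $X$ of $r_h$.

If $X$ is a source or occurs before the window, then $\mathit{Pos}(X)=\emptyset$ by the definition of $B$. Otherwise $X$ occurs at some position $\pi$ of $l_{h'}$, where $\tau(i)\le h'<h$. Then
$$\mathit{Pos}(X)=\{(\pi',j)\mid(\pi\pi',j)\in\mathit{Pos}(r_{h'})\}.$$
The same equality holds for $\mathit{Pos}'$, so the inductive assumption applies.

It follows that $\mathit{Pos}(v_j)\subseteq\mathit{Pos}'(v_j)$ for each $j\in J$. Recall that $v_j\theta=t_{i+1,j}$. By comparing sizes of subterms, $\mathit{Pos}(v_j)$ consists of one pair for each $b$ with $\varphi(j,b)\in B$. The position in this pair lies in the $b$-th element of the list, and the second component is $\varphi(j,b)$. The set $\mathit{Pos}'(v_j)$ is related in the same way to the $j$-th row of $\varphi'$. Hence
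$$\varphi'(j,b)=\varphi(j,b)\qquad\text{whenever } j\in J \text{ and } \varphi(j,b)\in B.$$
As $J\subseteq B^+$, this fixes at least $(3m/4)(d/16)\ge md/32$ entries of $\varphi'$. So the easy matrices with a given code form a fraction at most $m^{-md/32}=2^{-n/32}$ of all the matrices.

Altogether, the fraction of easy matrices is at most $2^{c'(\varepsilon n+n/d)-n/32}$. For $\varepsilon=\min(1/c,\,1/(64c'))$ this tends to 0 as $d\to\infty$, uniformly in $k$. Now the theorem follows by Lemma 10. □

### 4.2 Upper bound

A logarithmic factor is always sufficient, already for tidy programs. We use the standard representation of memory by a balanced tree (cf. [Pip97]).

**Theorem 12.** For each program $P$ and its predicate $p$ there is a tidy program $P^\circ$, with all the positions of $p$ output, such that for each atomic query $Q$ with predicate $p$:

(a) each computed answer of $P^\circ$ for $Q$ is a logical consequence of $P$;

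(b) each answer computed by $P$ for $Q$ in $N$ steps is computed by $P^\circ$ in $O(N\log(N+1))$ steps.

So the two programs have the same correct answers for such queries. If $Q$ is linear then it is tidy, and $P^\circ$ with $Q$ is robust.

PROOF. A heap is a binary tree of cells, addressed by paths. A cell $c(u,t)$ holds a term $t$ and its description $u$. The description is either a new constant *var*, or the main symbol of $t$ applied to the addresses of the arguments of $t$. We use new predicates with modes $at(+,+,-)$, $add(+,+,-)$, $same(+,+)$ and $heap(-)$.

```
at(e,n(C,_,_),C).
at(lt(A),n(_,L,_),C) :- at(A,L,C).
at(rt(A),n(_,_,R),C) :- at(A,R,C).

add(C,nil,n(C,nil,nil)).
add(C,n(D,L,R),n(D,L1,R)) :- add(C,L,L1).
add(C,n(D,L,R),n(D,L,R1)) :- add(C,R,R1).

same(e,e).
same(lt(A),lt(B)) :- same(A,B).
same(rt(A),rt(B)) :- same(A,B).

heap(nil).
heap(H1) :- heap(H), add(c(var,_),H,H1).
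heap(H1) :- heap(H), at(A1,H,c(_,X1)), ..., at(Aj,H,c(_,Xj)),
            add(c(g(A1,...,Aj),g(X1,...,Xj)),H,H1).
```

The last clause is included for each function symbol $g$ of $P$, of arity $j\ge0$.

Each predicate $q$ of $P$ gets a counterpart $q^\circ$ with one more argument and with all positions input. Consider a clause of $P$ with head $q(s_1,\dots,s_j)$. Its translation has a variable $A_v$ for each subterm $v$ of the clause. The new head is $q^\circ(H,B_1,\dots,B_j)$, and the new body consists of:

- $same(B_b,A_{s_b})$, for $b=1,\dots,j$;
- for each non-variable subterm $v=g(v_1,\dots,v_z)$ of the clause, the atom $at(A_v,H,c(g(B_{v,1},\dots,B_{v,z}),\_))$ and the atoms $same(B_{v,b},A_{v_b})$, for $b=1,\dots,z$;
- for each body atom $q_1(u_1,\dots,u_z)$, the atom $q_1^\circ(H,A_{u_1},\dots,A_{u_z})$.

Program $P^\circ$ consists of the auxiliary clauses, the translations, and the clause
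$$p(X_1,\dots,X_j)\gets heap(H),\ p^\circ(H,A_1,\dots,A_j),\ at(A_1,H,c(\_,X_1)),\dots,at(A_j,H,c(\_,X_j)).$$

In each clause the input arguments of the head and the output arguments of the body together form a linear sequence, and $\to$ leads from left to right. So $P^\circ$ is tidy.

(a) Let $heap(h)$ be derivable. Let $\mathit{val}(a)$ be the term held at address $a$ of $h$, or an arbitrary fixed term if $a$ is not an address of $h$. As *add* never changes an existing cell, a cell with description $g(a_1,\dots,a_z)$ holds $g(\mathit{val}(a_1),\dots,\mathit{val}(a_z))$.

Consider an instance of a translated clause with $H=h$ and a derivable body, and let $a_v$ be the value of $A_v$ in it. The substitution that maps each variable $X$ of the original clause to $\mathit{val}(a_X)$ maps each subterm $v$ to $\mathit{val}(a_v)$. Hence, by induction, derivability of $q^\circ(h,b_1,\dots,b_j)$ implies $P\models q(\mathit{val}(b_1),\dots,\mathit{val}(b_j))$. Now (a) follows from the clause for $p$.

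(b) Take the skeleton of the derivation, and replace its root by a most general atom $Q_0$ with predicate $p$. Let $\theta$ be a relevant mgu of the resulting equations $E$. By Lemma 5(a), $E\theta$ has $O(N)$ distinct subterms.

Let *heap* store each of them once, smaller terms first, filling the tree level by level. Variables get the description *var*. All addresses have length $O(\log(N+1))$. Then follow the skeleton using the translated clauses, taking for $A_v$ the address of $v\theta$. This requires $O(N)$ calls of *at*, *add* and *same*, each taking $O(\log(N+1))$ steps, and $O(N)$ other steps.

The terms held in the cells are built from distinct fresh variables and are matched only against fresh variables. So the answer computed for $Q_0$ is a variant of $Q_0\theta$. Restoring the root $Q$ in both skeletons therefore results in the same answer, up to renaming. □

## 5 Comments

Let us first note the limits of these results. Both bounds count the steps of a successful derivation. This makes the lower bound apply under every search strategy, while ITERATE needs no search. Program $P^\circ$, however, guesses its heap. It shows that the lower bound is tight for this measure, and is not meant as a practical transformation.

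The lower bound concerns programs that construct the given term in an unbound argument. It does not cover programs that return some encoding of the term, or those required to be robust only when the term is supplied as ground input. Sharing of subterms is essential for Theorem 8, since a tidy program can guess any ground term over a fixed finite alphabet in a number of steps linear in its size. For answers of polynomial size, we leave open where between $\log n/\log\log n$ and $\log n$ the worst-case overhead lies.

Theorem 8 holds for every program $P$. So splitting arguments, copying predicates under different modes, unfolding, and introducing further kinds of modes cannot remove the overhead, as long as the final test is a placement condition. Weakening WNSTO to mere safety does not help either, as robustness requires only safety. Analyses that inspect function symbols, like the type systems suggested in [Dra21], are not subject to the bound.

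**Conclusions.** For conditions on the placement of variables, the worst-case price of avoiding the occur-check is a factor $\Theta(\log n)$ in the length of successful derivations. Tidy programs already attain this, and no sound placement condition does asymptotically better in the worst case. The lower bound is witnessed by a deterministic program which, for ground inputs, is occur-check free under any selection rule.

## A Appendix. Proof of Lemma 5

We construct a graph with two kinds of vertices. The *explicit* vertices are the $\#t$ occurrences in $E$ of non-variable subterms $v$ with $v\theta=t$. The *implicit* vertices are the pairs $(X,\pi)$ such that $X\in\mathit{Var}(E)$ and $t$ occurs in $X\theta$ at position $\pi$.

Let $s$ be a side of an equation. Each occurrence of $t$ in $s\theta$ stems from exactly one vertex, since its position is either a non-variable position of $s$, or lies at or below an occurrence of a variable. For each equation $l\doteq r$ and each position of $t$ in $l\theta=r\theta$, we join the two corresponding vertices by an edge.

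Each connected component contains an explicit vertex. Assume otherwise, and for each vertex $(X,\pi)$ of the component replace the subterm of $X\theta$ at $\pi$ by one and the same new variable. (Distinct occurrences of $t$ are disjoint, so this is well defined.) For each equation $l\doteq r$, the same positions are changed in $l\theta$ and in $r\theta$. Thus we obtain a unifier of $E$. It has a variable where $\theta$ has a function symbol, so it is not an instance of $\theta$, a contradiction. If $t$ occurs in $E\theta$ then the graph is nonempty, which proves (a).

For (b), direct each edge from the left side of its equation to the right side. An explicit vertex lies on one edge. For an implicit vertex $(X,\pi)$ we have $X\notin G$, so $X$ occurs at most once in the left sides. Hence each vertex has at most one outgoing edge, and $(X,\pi)$ has none if $X$ is a source.

A connected component with $z$ vertices has at least $z-1$ edges. So at most one of its vertices has no outgoing edge. Therefore the number of vertices $(X,\pi)$ with $X$ a source is at most the number of components, which is at most $\#t$. □
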